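# Learning without Local Minima Can Be Hard: The Complexity of Loading a Recursive Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theoretical comparisons between structured and flat representations have counted a learning problem as easy when its error function has no suboptimal stationary points. We ask what this criterion implies about running time. Our network is fixed. It has one recursive logistic unit, which is also the output unit, and eleven weights, all trained by cross-entropy on directed acyclic graphs with fractional targets. We prove that loading it is PLS-complete under a promise of no bad local minima that permits exponentially small slopes. We also construct training sets on which every stationary point has zero error and gradient flow drives the error to zero from every initial point. Bringing their total error below one is nevertheless as hard as Sink-of-Verifiable-Line. It is therefore impossible in polynomial time if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. In contrast, a fixed feedforward logistic network with polynomially bounded inputs and weights can be loaded in polynomial time, whatever its local minima.

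## 1 Introduction

Recursive neural networks [22] process a labeled graph by applying the same weights at each of its nodes. Gori, Frasconi and Sperduti [11], continuing [8, 12], argued that such networks should learn more efficiently than networks that read a flat encoding. Their evidence consists of conditions for the absence of suboptimal stationary points. To pass from these conditions to time complexity, they explicitly adopt the working assumption that the absence of such points goes together with tractability.

The classical hardness results, such as [4], do not test this assumption, because they place no restriction on the error surface. Gradient methods almost always avoid strict saddles [18], and their noisy versions are efficient when slopes and curvatures obey polynomial bounds [10]. Plain gradient descent can be exponentially slow near saddles [5], but another algorithm may do better. What is needed is the complexity of the loading problem itself when its error surface is known to be favorable.

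The closest work on networks is that of Furman, Wäldchen, Bei and Hodgkinson [9]. They show that, for realizable targets, the minimum-norm local minima of the population loss of a tree tensor network are global, although some targets are hard for statistical query algorithms. They trace the difficulty to degenerate saddles. In complexity theory, finding approximate first-order or second-order stationary points is complete for PPAD ∩ PLS or for PLS, depending on the setting [6, 13, 17], and continuous local search is cryptographically hard [14]. The objective in those results is an arbitrary circuit or program, and the task is to find a local solution.

In this paper we study one fixed network, a recursive logistic neuron trained by cross-entropy, and the task of finding a global solution up to constant total error. Without a promise, this task is NP-hard. We obtain two results.

- If there are no bad local minima, in the quantitative sense of Definition 2.1, the task is PLS-complete. It remains hard when all suboptimal stationary points are strict saddles.
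- If there are no bad stationary points at all, the task lies in PPAD ∩ PLS, but it is still as hard as Sink-of-Verifiable-Line. It remains so when gradient flow succeeds from every initial point.

The hardness statements concern all algorithms, given the whole training set. The second one involves no saddle of any kind. Under the cryptographic assumptions of [3], it refutes the general implication from unimodality to tractability. The hard surfaces are exponentially ill-conditioned, as they must be in view of the guarantees for gradient methods.

A graph can describe a computation, so it is natural to hide a hard problem in the data. The difficulty is that this computation is carried out by the very weights being trained. We meet it in two steps. First, we build graphs that calculate with exponential accuracy although the weights are known only roughly. Second, we ensure that no stationary point arises where the weights are so wrong that the calculation fails.

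## 2 A recursive neuron and its loading problems

An input is a directed positional acyclic graph with a supersource $s$, outdegree at most six, and labels $u_v\in\mathbb Z^5$. The state of node $v$ is

$$x_v=\sigma(z_v),\qquad z_v=\sum_{k=1}^6 a_k\,x_{\mathrm{ch}_k(v)}+(b,\beta,\theta_1,\theta_2,\theta_3)\cdot u_v, \tag{1}$$

where $\sigma(z)=1/(1+e^{-z})$ and a missing child has state $0$. The eleven weights form the vector $w$. This is the state equation of [11] with one unit. We use no separate output layer, so the output is $x_s$.

A *blank leaf* is a leaf with label zero. Its state is always $1/2$. We allow two pointers of a node to lead to the same child. This can be avoided by making six copies of each node and sending pointer $k$ to the $k$-th copy.

An example is a graph with a rational target $d\in(0,1)$. Its loss is the cross-entropy, normalized to have minimum zero:

$$\ell_d(z_s)=d\log\frac d{x_s}+(1-d)\log\frac{1-d}{1-x_s}.$$

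The error $E(w)$ is the sum of the losses. Labels are written in unary, and repeated examples are listed explicitly.

Throughout, $c$ and $C$ denote positive absolute constants, and poly denotes a polynomial in the input size, which we assume large. The function $\ell_d$ is convex, with $\ell_d'(z)=\sigma(z)-d$. If $d\in[0.1,0.95]$, $\sigma(z^*)=d$ and $\Delta=|z-z^*|$, then

$$\ell_d'(z)(z-z^*)\ \ge\ \ell_d(z)\ \ge\ c\min(\Delta,\Delta^2). \tag{2}$$

**Definition 2.1** *A* loading instance *consists of a training set and integers $R\ge1$, $k\ge3$, written in unary. It asks for a rational $w$ with $E(w)<1$. Let $\mathcal B=[-R,R]^{11}$.*

*The instance is* free of local minima *if, for every $w\in\mathcal B$ with $E(w)\ge1/2$ and every $0<r\le2^{-k}$, some $w'\in\mathcal B$ satisfies $\|w'-w\|_\infty\le r$ and $E(w')\le E(w)-r^k$.*

*It is* unimodal *if the decrease $r^k$ can be replaced by $2^{-k}r$.*

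These are promises. We say that a promise problem belongs to a class if it reduces to a problem in that class. Our hardness reductions always satisfy the promise. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue.

## 3 Two artificial tasks

We start from two discrete problems.

1. **Local-Opt.** Given circuits $S,V:\{0,\dots,2^n-1\}\to\{0,\dots,2^n-1\}$, find a *sink*, that is, an $x$ with $V(S(x))\ge V(x)$. This problem is PLS-complete [15, 6].
2. **Sink-of-Verifiable-Line (SVL).** Given a string $x_0$, an integer $T$ in binary, a circuit $S$, and a circuit promised to decide whether $x=S^i(x_0)$ for $0\le i\le T$, find $S^T(x_0)$. If subexponentially secure indistinguishability obfuscation and injective one-way functions exist, SVL has an efficiently samplable distribution of instances on which every polynomial-time algorithm succeeds with negligible probability [3].

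We turn both into smooth problems in three dimensions. Put $\rho(y)=\max(y,0)^4$ and $Q=[-C_0,C_0]^3$. The absolute constant $C_0$ is fixed in Lemma 4.2, and this section is valid for any value of it.

**Definition 3.1** *A* terrain *is a $C^3$ function $g:\mathbb R^3\to\mathbb R$, depending on an input string, with two properties on each fixed cube. Its derivatives up to order three are bounded by $2^{\rm poly}$. Its values can be computed in time polynomial in the input size and the number of bits requested.*

**Definition 3.2** *A terrain is* $\gamma$-regular *if each $t\in Q$ satisfies one of the following.*

- *(a) For some $i$, $|t_i|<1$ and $|\partial_i g|\ge\gamma$.*
- *(b) $\|t\|_\infty\ge1$, $|g|\ge\gamma$, and $\operatorname{sgn}(t_ig)\,\partial_ig\ge\gamma$ for the largest $i$ with $|t_i|\ge1$.*
- *(c) $\|t\|_\infty<1$, $|g|\ge\gamma$, and $\operatorname{sgn}(g)\nabla^2g$ has an eigenvalue at most $-\gamma$.*

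*It is* strongly $\gamma$-regular *if (a) or (b) always holds. It* changes sign *if it takes a value at most $-1/8$ and a value at least $1/8$ in $(-1,1)^3$.*

Each alternative provides a way of reducing a nonzero $|g|$. Each survives, with $\gamma/2$ in place of $\gamma$, a perturbation of size $\gamma/10$ in $C^2$.

The first terrain has a single winding valley. Hiding a path in a smooth function is an established technique [23, 14].

**Lemma 3.1** *Every SVL instance has a strongly $2^{-\rm poly}$-regular terrain that changes sign, such that the answer can be read off from any $t\in Q$ with $g(t)\le1/4$.*

*Proof.* We first make the line reversible, as in [1, 3]. Bennett's pebble game [2] reaches position $2^m$ in $3^m$ moves with $m+1$ pebbles. The positions occupied at a given time are computable in polynomial time. Each move places or removes a pebble whose preceding position is occupied or is the origin. Hence the list of values at the occupied positions can be verified, advanced and moved back.

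After padding, we obtain integers $x_i\in[0,X)$, for $i\in\mathbb Z$, and a new length $T$, with $X,T\le2^{\rm poly}$. Here $x_i=0$ for $i\le4$, and $x_i$ is constant and encodes the answer for $i\ge T-4$. Given $i$ and $x$, we can test whether $x=x_i$ and, if so, compute $x_{i\pm1}$.

Let $\Gamma(i)=(x_i,x_{i+1})$ for even $i$ and $\Gamma(i)=(x_{i+1},x_i)$ for odd $i$. Join consecutive points along segments, using a fixed polynomial step that makes $\Gamma$ a $C^3$ curve. Then $|\Gamma'|\le CX$. Put $Y=2(T+X)$ and, for $(\tau,v)\in\mathbb R\times\mathbb R^2$, define

$$r=|v-\Gamma(\tau)|,\qquad \psi=1-\rho(1-9r^2),\qquad A=1+4\tau^2+Y^{-3}|v|^2,$$

$$G(\tau,v)=T-\tau+\psi A,\qquad g(t)=G(Yt).$$

On $[i,i+1]$, a known coordinate of $\Gamma$ equals $x_{i+1}$. To evaluate $G$, round that coordinate of $v$ and test it. If the test fails, then $\psi=1$. Otherwise we can compute $\Gamma(\tau)$. Thus $g$ is a terrain, and it changes sign along the curve.

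If $\psi\ge1/2$, then $G>1$. So $G\le1/4$ forces $r<1/3$ and $\tau\ge T-1/4$, and rounding $v$ gives the answer.

Take $\gamma=Y^{-6}$. If $|v_i|\ge Y$, then $\psi=1$ and $\partial G/\partial v_i=2Y^{-3}v_i$, which gives (b). We may therefore assume $\|v\|_\infty<Y$. We may also assume $|\nabla_vG|\le\gamma$, since otherwise (a) holds.

Suppose $\psi\le1/2$. Then $\partial_r\psi\ge36r$ and $\psi\le12r$, so $\partial_rG\ge24r$. Hence $r\le\gamma$, which gives $G=T-\tau+o(1)$ and $\partial_\tau G=-1+o(1)$. This is (a) if $|\tau|<Y$, and (b) otherwise.

Suppose $\psi>1/2$, so that $r>1/9$. If $\tau\le1$, then $\Gamma=0$ and $\partial_rG\ge Y^{-3}/9>\gamma$, a contradiction. Thus $\tau>1$. Since $\psi$ is constant in the direction $(1,\Gamma')$,

$$\partial_\tau G+\nabla_vG\cdot\Gamma'=-1+\psi\,(8\tau+\nabla_vA\cdot\Gamma')\ge2.$$

Hence $\partial_\tau G\ge1$. As $G>1$, either (a) or (b) holds. ∎

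The second terrain consists of many wells, arranged so that the bottom of each is covered by a deeper one, except at sinks.

**Lemma 3.2** *Every Local-Opt instance has a $2^{-\rm poly}$-regular terrain that changes sign, such that a sink can be read off from any $t\in Q$ with $g(t)\le1/4$.*

*Proof.* Let $X=2^n$, $K=X^5$, $\varepsilon=K^{-4}$ and $\gamma=K^{-2}$. For a sink $x$, put $h(x)=-1/2$ and $S'(x)=-1$. For other $x$, put $h(x)=4X^2(V(x)+1)$ and $S'(x)=S(x)$. The *wells* are the functions

$$f_x(v)=h(x)+K(v_1-x)^2+(v_2-S'(x))^2$$

and their transposes $f_x(v_2,v_1)$. Define their smoothed minimum $m(v)$ by

$$\sum_{f}\rho(d_f)=1,\qquad d_f=\frac{m(v)-f(v)}{\varepsilon},$$

where $f$ runs over all wells. Put $g(t)=m(2Xt_1,2Xt_2)+t_3^2$.

We have $\min f<m\le\min f+\varepsilon$. On any fixed cube of values of $t$, the well $f_x$ contributes only if $x$ is within one of the admissible integer nearest to $v_1$. The same holds for transposes, so at most six wells contribute. Bisection and the implicit function theorem show that $g$ is a terrain. Differentiation shows that $\nabla m$ is a convex combination of the $\nabla f$, and that

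$$\sum_f\rho'(d_f)(\nabla^2m-\nabla^2f)=-\frac1\varepsilon\sum_f\rho''(d_f)(\nabla m-\nabla f)(\nabla m-\nabla f)^\top. \tag{3}$$

If $m(v)\le1/4$, the lowest well belongs to a sink $x$. By symmetry, say it is $f_x$. Then $|v_1-x|<K^{-1/2}$, which identifies $x$, and $v_2<-1/8$. All other wells are large there, so $m=f_x+\varepsilon$ near $v$. Since a sink exists, $g$ changes sign.

If $\|t\|_\infty\ge1$, alternative (b) holds, because the centers of all wells lie in $[-1,X)^2$. Suppose that $\|t\|_\infty<1$ and (a) fails. Then $|t_3|<\gamma$ and $|\nabla m|\le1/(2K)$. By symmetry, let the lowest well be $f_x$.

First let $|\nabla f_x|<1/K$. Then $v$ is within $1/(2K)$ of the center of $f_x$. If $x$ were not a sink, the transposed well of $S(x)$ would have value at most

$$h(x)-4X^2+1+(X+1)^2<h(x),$$

contradicting the choice of $f_x$. So $x$ is a sink, $g<-1/4$ and $\nabla^2g\succeq2I$. This is (c).

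Now let $|\nabla f_x|\ge1/K$. Then $\nabla m\ne\nabla f_x$, so $m>1/4$. We have $d_{f_x}\ge6^{-1/4}$, $\sum\rho'(d_f)\le24$ and $\nabla^2f\preceq2KI$. By (3), the curvature of $m$ in the direction $\nabla m-\nabla f_x$ is at most $2K-K^2/24<-1$. This is again (c). ∎

## 4 The complexity of local minima free learning

The following results concern the network and the error function of Section 2.

**Theorem 4.1 (no suboptimal stationary points)** *Every SVL instance can be transformed in polynomial time into a unimodal loading instance with these properties.*

1. *The error $E$ attains the value zero.*
2. *Every stationary point of $E$ in $\mathbb R^{11}$ has zero error.*
3. *Along the gradient flow $\dot w=-\nabla E(w)$, the error tends to zero from every initial point.*
4. *The answer can be computed in polynomial time from any rational $w$ with $E(w)<1$.*

*Moreover, unimodal loading belongs to PPAD ∩ PLS.*

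**Theorem 4.2 (no suboptimal local minima)** *Loading is PLS-complete on instances that are free of local minima. Hardness holds for instances on which zero error is attained, every stationary point in $\mathbb R^{11}$ with positive error is a strict saddle, and gradient flow drives the error to zero from almost every initial point.*

**Corollary 4.1** *Assume subexponentially secure indistinguishability obfuscation and injective one-way functions. Then one can efficiently sample training sets with properties 1–3 on which every polynomial-time algorithm reaches $E<1$ with negligible probability.*

Sections 4.1–4.4 turn a terrain into a training set. Section 4.5 proves the upper bounds.

### 4.1 From terrains to circuits

Call an arithmetic circuit *tame* if it has polynomial size and all its gates have values bounded by $2^{\rm poly}$ for inputs in $Q$. The gates may be sums, differences, products, rational constants and $\rho$.

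We shall use the following *stability property*. Replace each gate of a tame circuit by an operation within $2^{-N}$ of it in $C^2$, on a slightly larger range of arguments. For $N$ above a polynomial bound, the output then changes by at most $2^{-N+\rm poly}$ in $C^2(Q)$, where the polynomial does not depend on $N$. This follows from the chain rule by induction over the gates, since their derivatives up to order three are bounded by $2^{\rm poly}$.

**Lemma 4.1** *A terrain can be approximated in $C^2(Q)$, to any accuracy $2^{-\rm poly}$, by a tame circuit using only $+$, $-$, $\times$ and the constant $1/2$. The circuit can be constructed in polynomial time.*

*Proof.* Let $B$ be the centered quartic B-spline. It is a rational combination of translates of $\rho$, supported on $[-5/2,5/2]$. Consider

$$\sum_{j\in\mathbb Z^3}g_j\prod_{i=1}^3B(t_i/\varepsilon-j_i),$$

where $g_j$ approximates $g(\varepsilon j)$ within $\varepsilon^3$. Its derivatives up to order two are convex combinations of the corresponding difference quotients at nearby nodes. It is therefore within $2^{\rm poly}\varepsilon$ of $g$ in $C^2$. We take $\varepsilon=2^{-\rm poly}$.

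Split the sum into $8^3$ parts according to $j$ modulo 8. In each part, only the node nearest to $t/\varepsilon$ can contribute. Find its coordinates by binary search, comparing $t_i/\varepsilon$ with midpoints between nodes of that residue class.

For a comparison with difference $y$, use the bit $\chi(y)$. Here $\chi$ is a quartic spline that increases from 0 to 1 on $[-1/2,1/2]$ and is constant on either side. Compute $g_j$ from the bits by a Boolean circuit, with the gates $xy$ and $1-x$. Finally, multiply the term by $\chi(y-1)+\chi(-y-1)$ for every comparison made.

If the true term is nonzero, every comparison has $|y|\ge3/2$. All bits are then correct and all extra factors equal one. If the true term is zero, either all bits are correct and the B-spline factor vanishes, or some comparison has $|y|<1/2$ and its extra factor vanishes. The spline is thus computed exactly. The circuit is tame, because even fractional bits stay in $[0,1]$.

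It remains to remove $\rho$, and by scaling it suffices to do so on $[-1,1]$. Let $S_k$ be the $k$-th iterate of $\phi(y)=(3y-y^3)/2$, and let $J=(3/2)^k$. On $[0,1]$ we have $1-\phi(y)\le(1-y)^{3/2}$, so $0\le1-S_k(y)\le e^{-Jy}$. Induction gives $|S_k'|\le J$ and $|S_k''|\le4J^2$. Using $\phi'(y)\le3(1-y)$ in the last two steps of the chain rule, we obtain

$$|(1-S_k)^{(i)}(y)|\le CJ^ie^{-Jy/2},\qquad i=0,1,2.$$

Since $S_k$ is odd, $y^4(1+S_k(y))/2$ is within $C/J^2$ of $\rho$ in $C^2[-1,1]$. Substitute this circuit for $\rho$, replace the rational constants by dyadic approximations, and apply stability. ∎

### 4.2 From circuits to graphs

Write $p=(a_1,a_2)$ and $y_i=\sigma(\theta_i)$. Let $p^\circ\approx(4.52,-3.84)$ be defined by

$$a_1+a_2=\tfrac53\ln\tfrac32,\qquad a_1a_2=-(25/6)^2,\qquad a_1>0.$$

With freely chosen weights, sums and products can be extracted from a sigmoid by using small signals [16]. Here the same graph must work throughout a neighborhood of $p^\circ$, with an error far smaller than the radius of that neighborhood.

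**Lemma 4.2** *Given a terrain $g$ and $\gamma=2^{-\rm poly}$, one can construct in polynomial time a number $\delta=1/{\rm poly}$ and a graph with two marked nodes. The graph uses only pointers 1 and 2, and its labels are zero except at three leaves with states $y_1,y_2,y_3$. For $\|p-p^\circ\|_\infty\le2\delta$ and all $y\in[0,1]^3$, the marked states are*

$$x^+=\Phi(\tilde g(t)),\qquad x^-=\Phi(0),\qquad t_i=\Theta(y_i).$$

*The functions $\Theta,\tilde g,\Phi$ depend on $p$, have derivatives up to order three bounded by $2^{\rm poly}$, and satisfy the following.*

1. *$\Theta$ maps $[0,1]$ into $[-C_0,C_0]$ and is computable in polynomial time. Moreover, $\Theta'\ge c$, $\Theta(\sigma(-1))\le-2$ and $\Theta(\sigma(1))\ge2$.*
2. *$\tilde g$ is within $\gamma/10$ of $g$ in $C^2$.*
3. *$\Phi$ is increasing and $\Phi(1/8)-\Phi(0)\ge c$. Also $\Phi'\ge2^{-\rm poly}$ between zero and any value of $\tilde g$.*

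*Proof.* Let $p$ be within a small constant $\delta_0$ of $p^\circ$. The map $x\mapsto\sigma((a_1+a_2)x)$ is a contraction. Its fixed point $\bar x$ equals $3/5$ at $p^\circ$. Assume for now that a *reference node* with state exactly $\bar x$ is available, and attach it to pointers 1 and 2 of internal nodes whenever they are otherwise unused.

Describe states by their deviations $\xi=x-\bar x$. A node whose children have deviations $\xi_1,\xi_2$ has deviation $F(\lambda_1\xi_1+\lambda_2\xi_2)$, where

$$\lambda_i=\bar x(1-\bar x)a_i,\qquad F(\xi)=\xi+\kappa\xi^2+O(\xi^3),\qquad \kappa<0.$$

At $p^\circ$ we have $\lambda_1\approx1.08$, $\lambda_2\approx-0.92$ and $\mu:=\lambda_1\lambda_2=-1$. Put $f_i(\xi)=F(\lambda_i\xi)$, and fix a precision parameter $N$.

*Addition and subtraction.* The node with children $f_2(\xi)$ and $f_1(\xi')$ has linear part $\mu(\xi+\xi')$. Call this graph the raw adder. We shall correct its unknown gain.

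For any integer $0\le q<2^m$, raw adders can produce the linear part $q\mu^m\xi$ in $m$ stages. At stage $i$ they maintain the pair

$$\big(2^i\mu^i\xi,\ (q\bmod2^i)\mu^i\xi\big).$$

Horner's rule then gives $\mu^{m+1}P(\mu)\xi$ for any polynomial $P$ with integer coefficients in $[0,2^m)$. A final raw adder, joining two such graphs, gives each input a gain of the form $\mu^{m+2}P(\mu)$. Choose

$$m\in\{10N,10N+1\},\qquad P(\mu)=\sum_{i<N}\binom{m+1+i}{i}(1+\mu)^i.$$

The coefficients of $P$ are nonnegative integers with sum at most $2^N\binom{m+1+N}{N}<2^m$. Furthermore, $P$ is a truncation of the binomial series for $(-\mu)^{-m-2}$. The gain is therefore $(-1)^m$, up to an error $\alpha=(C\delta_0)^N$.

We obtain graphs add and sub, of size $O(N^2)$ and depth $O(N)$. A graph of this depth is holomorphic and bounded for complex deviations of size $2^{-O(N)}$. Hence there is a $K=2^{O(N)}$, independent of $\delta_0$, such that these two graphs compute

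$$\xi\pm\xi'+\operatorname{err}(\xi,\xi'),\qquad \operatorname{err}(0,0)=0,\qquad|\nabla\operatorname{err}|\le2\alpha+K\max(|\xi|,|\xi'|) \tag{4}$$

whenever $|\xi|,|\xi'|\le1/K$.

*Multiplication.* The graphs $A=f_2(f_1(\xi))$ and $B=f_1(f_2(\xi))$ have exactly the same linear part, and

$$A-B=\nu\xi^2+O(\xi^3),\qquad \nu=\kappa\mu(\lambda_1-\lambda_2)>0.$$

One subtraction would introduce quadratic terms of its own. We cancel them by forming

$$q(\xi)=\operatorname{sub}\big(\operatorname{sub}(A,B),\operatorname{sub}(B,B)\big).$$

Let $|\xi|\le r$, where $\alpha\le r\le c/K^2$. By (4), both inner values are $O(Kr^2)$, and their difference is $(A-B)(1+O(Kr))$. Applying (4) again gives $q(\xi)=\nu\xi^2+O(K^3r^3)$.

Follow $q$ by $k$ doublings $\xi\mapsto\operatorname{add}(\xi,\xi)$. Represent a number $X$ by the deviation $\eta X$, where $\eta=2^{-k}/(2\nu)$. In this unit, for complex $|X|\le2^{N+1}$, the resulting graph computes

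$$\big(X^2/2+O(K^32^{3N-k})\big)\big(1+O(k\alpha+kK4^N2^{-k})\big).$$

Choose $k=C_1N$ with $C_1$ a large constant. Then fix $\delta_0$ so small that $\alpha\le2^{-k}$. By (4) and Cauchy's estimates, we have graphs for $X+X'$, $X-X'$ and $X^2/2$ with $C^2$ error at most $2^{-N}$, on arguments bounded by $2^N$. Products follow by polarization.

*Inputs and constants.* Since $|a_2|<4$, the map $x\mapsto\sigma(a_1\bar x+a_2x)$ is a contraction of $[0,1]$ with nonvanishing derivative. Its orbits converge geometrically. The derivative of its $j$-th iterate is therefore within positive constant factors of $\lambda_2^j$. Define

$$\Theta(y)=f_2^{\,j}(y-\bar x)/\eta.$$

We can choose an even $j=O(N)$ so that $\lambda_2^j/\eta$ lies between two sufficiently large constants whenever $\|p-p^\circ\|_\infty\le1/N$. This gives property 1 with $\delta=1/(2N)$, and it fixes $C_0$.

Applying $f_2$ a suitable odd number $j+O(1)$ of times to a blank leaf represents a number in $[c,1/2]$. The iteration $X\mapsto2X-2X^2$ squares $1-2X$, so it produces the constant $1/2$ to any required accuracy.

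For a sufficiently large polynomial $N$, Lemma 4.1 and stability now give a node that represents $g(t)$ within $\gamma/20$ in $C^2$.

*Output.* The map $f_1$ is increasing, fixes zero, and has derivative greater than $1.02$ on a fixed neighborhood of zero. Thus $O(N)$ iterations take $\eta/8$ above a positive constant. Apply this chain to the node just constructed to obtain $x^+$. Apply the same chain to the reference node to obtain $x^-$.

Finally, replace the reference node by the top of a chain computing $r_0=1/2$, $r_{i+1}=\sigma((a_1+a_2)r_i)$. Its state $r$ converges geometrically to $\bar x$. All other states and their first two input derivatives are $2^{\rm poly}$-Lipschitz in $r$, so a chain of polynomial length preserves our estimates.

Keep the definition of $\Theta$. Write the state of the node representing $g$ as $r+\eta\tilde g(t)$, and let $\Phi(X)$ be the result of the output chain on the state $r+\eta X$. Every node of that chain has derivative at least $c$ on $[0,1]$. Properties 2 and 3 follow. ∎

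### 4.3 The training set

Assume $\gamma\le1/10$. Let $h$ be a polynomial upper bound on the depth of the graph of Lemma 4.2, and put

$$\Lambda=\lceil h^3/\delta\rceil,\qquad M=\Lambda^3,\qquad R=2\Lambda.$$

The training set contains nine distinct graphs.

Seven of them are *anchors*, each repeated $M$ times. An anchor is a single node, or a node whose only child is a blank leaf.

| Value of $z_s$ | Target |
|---|---|
| $a_1/2$ and $a_2/2$ | rational numbers $d_1$ and $d_2$ |
| $a_3/2$, $a_4/2$, $a_5/2$ and $b$ | $2/3$ |
| $a_6/2-\Lambda b$ | $1/2$ |

The total loss $E_0$ of the anchors is convex and coercive in these seven weights. It vanishes at a unique point, whose coordinates we mark with a star. We choose $d_1,d_2$ so that $\|p^*-p^\circ\|_\infty\le\delta$.

The other two graphs occur once each and have target $1/2$. They are formed by placing three nodes above $x^+$ and above $x^-$, so that their supersources receive

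$$z^\pm=\beta+H(x^\pm),\qquad H(x)=a_5\,\sigma\big(a_4\,\sigma(a_3x+\omega_1)+\omega_2\big), \tag{5}$$

$$\omega_i=a_6\,\sigma(a_i/2)+a_i/2-m_ib,\qquad i=1,2.$$

The three terms of $\omega_i$ are supplied by pointer 6, pointer $i$ and the label, respectively. The integer $m_i=O(\Lambda)$ is chosen so that $|\omega_i|\le1$ at the starred weights. Thus

$$E=E_0+E_1,\qquad E_1=\ell_{1/2}(z^+)+\ell_{1/2}(z^-).$$

The terms $\omega_i$ saturate (5) when $p$ is wrong. The weight $\beta$ absorbs any offset common to the two graphs.

**Lemma 4.3** *If $g$ changes sign, $E$ attains zero. There is an absolute constant $\varepsilon_0>0$ such that $E(w)<\varepsilon_0$ implies $\|p-p^*\|_\infty\le\delta$ and $g(t)\le1/4$.*

*Proof.* For the first claim, take the starred weights, choose $\theta$ with $\tilde g(t)=0$, and choose $\beta$ so that $z^+=z^-=0$.

If $E\le1$, inequality (2) puts the value $z_s$ of each anchor within $C\Lambda^{-3/2}$ of its optimum. Then Lemma 4.2 applies, $|\omega_i|\le C$, and $H'\ge c$ on $[0,1]$. If $g(t)>1/4$, we have $\tilde g(t)>1/8$. Hence $z^+-z^-\ge c$, and so $E_1\ge c$. ∎

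### 4.4 The shape of the error surface

Call the eight weights other than $\theta$ *auxiliary*. Say that $w$ is *$\zeta$-settled* if

$$\nabla E(w)\cdot(w'-w)\ge-\zeta$$

whenever $w'$ is obtained by replacing some auxiliary weights with values in $[-R,R]$. The point $w$ itself need not lie in $\mathcal B$. In particular, every stationary point is $0$-settled.

As a function of $y_i=\sigma(\theta_i)$, the error extends smoothly to $y\in[0,1]^3$. The next lemma includes these boundary points.

**Lemma 4.4** *There is $B=2^{\rm poly}$ with the following property. If $w$ is $\zeta$-settled and $0\le\zeta\le1/B$, then $\|p-p^*\|_\infty\le\delta$. Moreover, either $E(w)\le B\zeta^{1/4}$, or the coefficient*

$$J=\ell_{1/2}'(z^+)\,H'(x^+)\,\Phi'(\tilde g(t))$$

*is nonzero, has the sign of $\tilde g(t)$, and satisfies $|J|\ge\zeta^{1/4}/B$.*

Note that $\partial E/\partial y_i=J\,\Theta'(y_i)\,\partial_i\tilde g(t)$.

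*Proof.* We work downward from the supersource. Everywhere, $|\partial E_1/\partial a_5|\le1$. Replacing $a_5$ by $a_5^*$ and using (2) gives

$$cM\min(\Delta,\Delta^2)\le\zeta+\Delta,\qquad\Delta=|a_5-a_5^*|.$$

For $\zeta\le1/M$, this implies $\Delta\le C/M$. Now $|\partial E_1/\partial a_4|\le C$, so the same argument applies to $a_4$, and then to $a_3$.

It follows that $|\partial E_1/\partial a_6|\le C$ and $|\partial E_1/\partial b|\le C\Lambda$. Replace $a_6$ and $b$ together by their starred values. Let $\Delta$ be the larger of the deviations of their two anchors. Then $cM\min(\Delta,\Delta^2)\le\zeta+C\Lambda\Delta$, and therefore

$$|b-b^*|\le C/\Lambda^2,\qquad|a_6-a_6^*|\le C/\Lambda.$$

So far we have assumed nothing about $p$. Suppose that $\|p-p^*\|_\infty>\delta$. Both terms of $\omega_i$ that involve $a_i$ are increasing in $a_i$, so

$$|\omega_1|+|\omega_2|\ge c\Lambda\delta+\|p\|_1/2-C.$$

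By (5), $|H'|\le Ce^{-|\omega_1|-|\omega_2|}$ on $[0,1]$. By (1), $|\partial x^\pm/\partial a_i|\le(2+\|p\|_1)^h$ for every real $p$. Hence

$$|H'(x^\pm)|\,|\partial x^\pm/\partial a_i|\le Ce^{-c\Lambda\delta}\sup_{r\ge0}(2+r)^he^{-r/2}\le Ce^{-ch^3}(2h)^h\le1.$$

The dependence of $\omega_i$ on $a_i$ contributes at most $C\Lambda$. Thus $|\nabla_pE_1|\le C\Lambda$. Replacing $p$ by $p^*$ now gives $\|p-p^*\|_\infty\le C/\Lambda^2<\delta$, a contradiction.

Lemma 4.2 therefore applies. Also $H'\ge e^{-C\Lambda}$, so $D=H(x^+)-H(x^-)$ has the sign of $\tilde g(t)$.

As a function of $\beta$, the loss $E_1$ is minimized at $-(H(x^+)+H(x^-))/2$. Since $|D|\le C$, it satisfies an inequality of the form (2) about that point. Replacing $\beta$ by this value shows that

$$z^\pm=\pm D/2+O(\sqrt\zeta).$$

If $|D|>\zeta^{1/4}$, the assertion about $J$ follows. Otherwise $E_1$ and its gradient are at most $2^{\rm poly}\zeta^{1/4}$. Replace all seven anchored weights by their starred values, and call the result $w'$. Convexity gives

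$$E_0(w)\le\nabla E_0(w)\cdot(w-w')\le\zeta+2^{\rm poly}\zeta^{1/4}.$$

This is the first alternative. ∎

**Lemma 4.5** *Let $g$ be $\gamma$-regular. Every stationary point with $E>0$ is a strict saddle. Every gradient flow trajectory either has $E\to0$ or converges to such a saddle. If $g$ is strongly $\gamma$-regular, there are no such saddles.*

*Proof.* At a stationary point with $E>0$, Lemma 4.4 with $\zeta=0$ gives $J\ne0$. Hence $\nabla\tilde g=0$, and only alternative (c) is possible. The Hessian of $E$ with respect to $\theta$ is then congruent to $J\nabla^2\tilde g$, which has a negative eigenvalue.

Consider a trajectory. Since $E$ is nonnegative and nonincreasing, it exists for all positive times. The anchors keep their seven weights bounded, and $E_1$ then keeps $\beta$ bounded. The remaining equations are

$$\dot y_i=-y_i^2(1-y_i)^2\,\partial E/\partial y_i.$$

By LaSalle's principle, the limit set $\Omega$, taken with $y\in[0,1]^3$, is a compact connected set of equilibria on which $E$ is constant. Suppose this constant is positive.

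Each point of $\Omega$ is $0$-settled, so $J$ is nonzero and has the sign of $\tilde g$. Consequently $\partial_i\tilde g=0$ whenever $0<y_i<1$. In particular, (a) fails throughout $\Omega$.

We prove, for $i=3,2,1$ in turn, that $|t_i|<1$ on $\Omega$. Assume this for the larger indices. A point of $\Omega$ with $|t_i|\ge1$ satisfies (b) for the index $i$, so it has $y_i\in\{0,1\}$. Thus $y_i$ omits the intervals $(0,\sigma(-1)]$ and $[\sigma(1),1)$. If such a point exists, connectedness makes $y_i$ identically 0 or identically 1 on $\Omega$.

Say $y_i=1$; the other case is symmetric. By (b), $\partial E/\partial y_i>0$ near $\Omega$. Then $y_i$ eventually decreases along the trajectory, which contradicts $y_i\to1$.

The trajectory is therefore bounded in $\mathbb R^{11}$. A bounded gradient trajectory of an analytic function converges to a stationary point [19], and we have shown that this point is a strict saddle. ∎

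*Proof of the hardness assertions in Theorems 4.1 and 4.2.* Apply the construction to the terrain of Lemma 3.1 or Lemma 3.2, respectively. Repeat the whole training set $\lceil1/\varepsilon_0\rceil$ times. By Lemma 4.3, zero error is attained. From any $w$ with $E(w)<1$ we can compute $t$ and read off the answer. Lemma 4.5 describes the stationary points and the flow. The initial points attracted to strict saddles form a null set, by the center-stable manifold argument of [18] applied to the time-one map.

It remains to verify Definition 2.1. On $\mathcal B$, the derivatives of $E$ up to order three are bounded by $2^{\rm poly}$. Choose $\zeta=2^{-\rm poly}$ so small that the first alternative of Lemma 4.4 gives $E<1/2$, even after the repetition. Let $w\in\mathcal B$ have $E(w)\ge1/2$.

If $w$ is not $\zeta$-settled, a segment in $\mathcal B$ starting at $w$ has slope at most $-2^{-\rm poly}$. Otherwise $|J|\ge2^{-\rm poly}$ and $J$ has the sign of $\tilde g$. In cases (a) and (b), changing $\theta_i$ gives such a slope, because $\sigma'(\theta_i)\ge e^{-R}/4$. The move stays in $\mathcal B$ by property 1 of Lemma 4.2. In all these cases, a step of any length $r\le2^{-\rm poly}$ lowers $E$ by $2^{-\rm poly}r$.

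In case (c) we have $\|\theta\|_\infty<1$. Move $t$ along the eigenvector, oriented so that $|\tilde g|$ does not increase to first order. Such a step lowers $E$ by $2^{-\rm poly}r^2$.

A sufficiently large polynomial $k$ thus makes the instance free of local minima. For a strongly regular terrain, case (c) is never needed and the instance is unimodal. ∎

**Example 4.1** Given a Boolean formula, use the wells of Lemma 3.2 with $S'\equiv-1$, with $h=-1/2$ at satisfying assignments, and with $h=1$ elsewhere. Lemma 4.3 does not require regularity. It shows that, without a promise, deciding whether $E<1$ can be achieved is NP-hard for the same network.

### 4.5 Upper bounds and flat representations

We use two standard facts.

First, a polynomial in a fixed number of variables can be minimized over a box, within $2^{-k}$, in time polynomial in its degree, the bit size of the data and $k$ [21].

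Second, consider any fixed logistic network with cross-entropy error. Let the training set have size $n$, let the computation have depth $h$, and let the weights be bounded by $R$. A complex perturbation of the weights of size $r$ changes each argument of $\sigma$ by at most $rn(CR)^h$, provided this quantity is at most one. Here $C$ may depend on the network. Both $\sigma$ and $\ell_d$ are holomorphic with bounded derivative in the strip $|\operatorname{Im}z|\le1$. Thus $E$ is holomorphic and polynomially bounded within distance

$$r_0=1/\big(n(CR)^h\big) \tag{6}$$

of the box. Its Taylor coefficients can be computed by propagating truncated power series through the network.

*Proof of the membership assertions in Theorems 4.1 and 4.2.* By (6), the Taylor polynomial of degree $k$ at $w$ has error at most $2^{\rm poly}r^{k+1}$ within distance $r\le r_0/C$. Choose $r=2^{-\rm poly}\le2^{-k}$ so that this error is at most $r^k/10$.

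Define a successor of $w$ by minimizing that polynomial within distance $r$ in $\mathcal B$ and rounding to a sufficiently fine grid of mesh $2^{-\rm poly}$. Under the promise, it lowers $E$ by at least $r^k/2$ whenever $E(w)\ge1/2$. Use as cost an approximation of $E$ within $r^k/10$. This is a PLS instance, and all its sinks have $E<1/2$.

Under the unimodal promise, every sufficiently accurate fixed point of the projected gradient map $w\mapsto\Pi_{\mathcal B}(w-\nabla E(w))$ also has $E<1/2$. Accuracy $2^{-\rm poly}$ suffices. The map is computable in polynomial time and is $2^{\rm poly}$-Lipschitz, so finding such a point is in PPAD [20]. ∎

**Proposition 4.1** *For a fixed feedforward logistic network with cross-entropy error and polynomially bounded inputs, $E$ can be minimized within $2^{-k}$, over weights bounded by $R$, in time polynomial in $n$, $R$ and $k$.*

*Proof.* The depth and the number of weights are constant. By (6), polynomially many cubes of side $r_0/C$ cover the box. On each, a Taylor polynomial of degree $O(k+\log(nR))$ is sufficiently accurate. Minimize each polynomial and keep the best point. ∎

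Proposition 4.1 assumes nothing about local minima. For networks of fixed size with polynomially bounded weights, flat loading is therefore tractable with or without them. Under the assumptions of Corollary 4.1, structured loading can be intractable without them.

## 5 Conclusions

For a recursive logistic neuron trained by cross-entropy, we have determined what is gained by excluding local minima in the sense of Definition 2.1: an NP-hard problem becomes PLS-complete. Excluding saddles as well places the problem in PPAD ∩ PLS, but leaves it as hard as SVL. Through the reductions in [7], a polynomial algorithm for unimodal loading would also solve simple stochastic games and P-matrix linear complementarity problems.

The hard training sets are artificial, and they rely on shared subgraphs and fractional targets. We have not treated trees, squared error or a separate trainable output layer, and we have not closed the gap between SVL and PPAD ∩ PLS. The results concern loading a prescribed network, and they do not say that the particular concepts studied in [11] are hard. They show that, under the stated cryptographic assumptions, the absence of bad stationary points cannot by itself establish that a structured representation is efficient, even when gradient flow succeeds from every initial point.
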